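# A Short Convergence Proof for the Primal-Dual Hybrid Gradient Algorithm under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, You, and Yuan proved that the primal-dual hybrid gradient algorithm (PDHG), without extrapolation and with constant step sizes, converges if a saddle point exists, the primal function is strongly convex, and the dual step size is below an explicit bound. We give a shorter proof in which one substitution replaces their estimates. Under their assumptions, a PDHG iteration is exactly two proximal point steps in the same diagonal metric, and convergence follows in a few lines. The same description recovers their ergodic $O(1/k)$ rate with the same constant and gives a nonergodic $O(1/k)$ bound on the squared residual.

**Key words.** primal-dual hybrid gradient algorithm, Arrow–Hurwicz method, saddle-point problem, proximal point algorithm, convergence rate

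**AMS subject classifications.** 90C25, 47H05

## 1. Introduction

This note concerns the convex-concave model

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y). \tag{1.1}$$

Its data are a matrix $A\in\Re^{m\times n}$, closed convex sets $\mathcal X\subseteq\Re^n$ and $\mathcal Y\subseteq\Re^m$, and possibly nonsmooth convex functions $\theta_1:\Re^n\to\Re$ and $\theta_2:\Re^m\to\Re$. We always suppose that a saddle point exists. Given constants $r,s>0$, the primal-dual hybrid gradient algorithm (PDHG) computes

$$\begin{cases}x^{k+1}=\arg\min\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\[2pt] y^{k+1}=\arg\max\{\Phi(x^{k+1},y)-\frac s2\|y-y^k\|^2\mid y\in\mathcal Y\}.\end{cases} \tag{1.2}$$

The scheme descends from the Arrow–Hurwicz method [1] and was brought to image restoration by Zhu and Chan [16]. Early analyses are in [4, 6, 7]. He, You, and Yuan [9] showed that it can cycle. Their main result [9, Theorem 4.5] is that it converges to a saddle point, for every $r>0$, provided that

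$$\theta_1\text{ is strongly convex on }\mathcal X\text{ with modulus }\tau>0\quad\text{and}\quad s>\rho(A^TA)/\tau, \tag{1.3}$$

where $\rho$ denotes the spectral radius. They also obtained an ergodic rate and asked for a nonergodic one.

The extrapolated variant of Chambolle and Pock [6] is easy to analyze because it is a proximal point algorithm [10]. For (1.2), the same reformulation produces a nonsymmetric matrix, which does not define a metric; see [8]. The proof in [9] therefore separates the off-diagonal block, bounds the resulting cross term against the strong convexity, and collects the loss in a second matrix. Another proof comes from viewing (1.2) as a proximal version of Tseng's alternating minimization algorithm (AMA) [14]. The longer and more general analysis of that method by Bitterlich, Boţ, Csetnek, and Wanka [3] allows $s>\rho(A^TA)/(2\tau)$.

Our purpose is to prove the theorem of [9] without meeting a cross term. We insert the point

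$$\Big(x^{k+1},\ y^k-\tfrac1sAx^{k+1}\Big)$$

between consecutive iterates. Under (1.3), the move to this point and the move from it are both proximal point steps. Checking this takes a substitution, and the rest of the proof does not involve $A$, $\theta_1$, or $\theta_2$.

The idea has two close precedents. Our first step is Rockafellar's proximal method of multipliers [12]. More recently, Calcan, De Marchi, and Lindstrom [5, section 4] showed that AMA, applied to an objective containing a suitable multiple of $\|Ax\|^2$, is dual to a composition of two proximal point steps, and they noted that strong convexity is then dispensable. AMA corresponds to $r=0$ in (1.2), where the iteration reduces to one in $y$ alone. There is no such reduction for $r>0$, and our contribution is the corresponding factorization in the pair $(x,y)$. The passage from a factorization to convergence is classical [2, Chapters 4 and 5], and we include it in full.

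## 2. Preliminaries

Let $f$ equal $\theta_1$ on $\mathcal X$ and $+\infty$ elsewhere, and define $g$ from $\theta_2$ and $\mathcal Y$ in the same way. We write $\Omega^*$ for the set of saddle points and put

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad D=\begin{pmatrix}rI_n&0\\0&sI_m\end{pmatrix},\qquad \|u\|_D^2=u^TDu.$$

Each subproblem in (1.2) has a unique solution, so PDHG has the form $u^{k+1}=Tu^k$. The point $Tu=(x^+,y^+)$ is characterized by the optimality conditions

$$r(x-x^+)+A^Ty\in\partial f(x^+),\qquad s(y-y^+)-Ax^+\in\partial g(y^+). \tag{2.1}$$

In particular, $Tu=u$ if and only if $A^Ty\in\partial f(x)$ and $-Ax\in\partial g(y)$. Thus the fixed points of $T$ are exactly the points of $\Omega^*$.

A set-valued map $B$ is *monotone* if $(w-\tilde w)^T(b-\tilde b)\ge0$ whenever $b\in B(w)$ and $\tilde b\in B(\tilde w)$. Subdifferentials of convex functions, skew-symmetric linear maps, and their sums are monotone. For such a map, we call $u\to w$ a *proximal point step for $B$* if $D(u-w)\in B(w)$. We need one standard property of these steps [13].

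**Lemma 2.1.** *Let $u\to w$ and $\tilde u\to\tilde w$ be proximal point steps for the same monotone map. Then $e=u-\tilde u$ and $e'=w-\tilde w$ satisfy $\|e\|_D^2-\|e'\|_D^2\ge\|e-e'\|_D^2$.*

*Proof.* In the identity

$$\|e\|_D^2-\|e'\|_D^2=\|e-e'\|_D^2+2(e')^TD(e-e'), \tag{2.2}$$

the last term is nonnegative by monotonicity. ∎

## 3. PDHG as a method of multipliers—An illustrative example

The following special case suggests the proof. Take $\theta_2=0$ and $\mathcal Y=\Re^m$, and write $f=\varphi+\frac1{2s}\|A\cdot\|^2$. Then (1.2) reads

$$x^{k+1}=\arg\min_x\Big\{\varphi(x)-(y^k)^TAx+\frac1{2s}\|Ax\|^2+\frac r2\|x-x^k\|^2\Big\},\qquad y^{k+1}=y^k-\frac1sAx^{k+1}.$$

If $\varphi$ is convex, this is the proximal method of multipliers for $\min\{\varphi(x)\mid Ax=0\}$, which is a proximal point algorithm [12]; see also [15, section 3.2.2]. The role of strong convexity is thus to supply the penalty term of an augmented Lagrangian. We show next that general $\theta_2$ and $\mathcal Y$ only append a second proximal point step.

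## 4. The convergence of PDHG

### 4.1. The additional assumption

The proof uses only the following condition:

$$\varphi(x):=f(x)-\frac1{2s}\|Ax\|^2\quad\text{is convex.} \tag{4.1}$$

It follows from (1.3), because

$$\varphi(x)=\Big(f(x)-\frac\tau2\|x\|^2\Big)+\frac12x^T\Big(\tau I_n-\frac1sA^TA\Big)x$$

is then a sum of two convex functions. (The subgradient inequality defining strong convexity in [9] says that the first summand has a supporting affine function at each point of $\mathcal X$, so that summand is convex.)

Under (4.1), we have $\partial f(x)=\partial\varphi(x)+\frac1sA^TAx$, and the two maps

$$F_1(u):=\begin{pmatrix}\partial\varphi(x)-A^Ty\\Ax\end{pmatrix},\qquad F_2(u):=\begin{pmatrix}0\\\partial g(y)\end{pmatrix}$$

are monotone: $F_1$ is a subdifferential plus a skew-symmetric map, and $F_2$ is a subdifferential.

### 4.2. The contraction property

**Lemma 4.1.** *Assume (4.1). Given $u=(x,y)$ and $Tu=(x^+,y^+)$, let $z=y-\frac1sAx^+$ and $w=(x^+,z)$. Then $u\to w$ and $w\to Tu$ are proximal point steps for $F_1$ and $F_2$, respectively:*

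$$D(u-w)\in F_1(w),\qquad D(w-Tu)\in F_2(Tu). \tag{4.2}$$

*Proof.* Substituting $y=z+\frac1sAx^+$ into (2.1) gives

$$r(x-x^+)\in\partial\varphi(x^+)-A^Tz,\qquad s(z-y^+)\in\partial g(y^+).$$

Together with $s(y-z)=Ax^+$, this is (4.2). ∎

**Theorem 4.2.** *Assume (4.1). For all $u,\tilde u\in\Re^{n+m}$,*

$$\|Tu-T\tilde u\|_D^2\le\|u-\tilde u\|_D^2-\frac12\|(u-Tu)-(\tilde u-T\tilde u)\|_D^2. \tag{4.3}$$

*Proof.* Let $w$ and $\tilde w$ be the intermediate points from Lemma 4.1. Put $e_0=u-\tilde u$, $e_1=w-\tilde w$, and $e_2=Tu-T\tilde u$. Applying Lemma 2.1 to each of the two steps, we get

$$\|e_0\|_D^2-\|e_2\|_D^2\ge\|e_0-e_1\|_D^2+\|e_1-e_2\|_D^2\ge\frac12\|e_0-e_2\|_D^2.\qquad∎$$

### 4.3. Convergence

**Theorem 4.3.** *Assume (1.3), or more generally (4.1). For every $r>0$ and every starting point, the sequence $\{u^k\}$ generated by (1.2) converges to a saddle point of (1.1).*

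*Proof.* Every $u^*\in\Omega^*$ is fixed by $T$, so (4.3) gives

$$\|u^{k+1}-u^*\|_D^2\le\|u^k-u^*\|_D^2-\frac12\|u^k-Tu^k\|_D^2. \tag{4.4}$$

Hence $\{u^k\}$ is bounded and $u^k-Tu^k\to0$. Let $u^\infty$ be a cluster point. Since $T$ is continuous by (4.3), we have $Tu^\infty=u^\infty$, that is, $u^\infty\in\Omega^*$. By (4.4), the sequence $\|u^k-u^\infty\|_D$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. ∎

This completes the proof of [9, Theorem 4.5].

*Remark 4.4.* Convergence also holds if, instead, $\theta_2$ is strongly convex on $\mathcal Y$ with modulus $\tau$ and $r>\rho(A^TA)/\tau$. Indeed, the pairs $(y^k,x^{k+1})$ are the PDHG iterates for $\min_y\max_x(-\Phi)$, with matrix $-A^T$ and with $r$ and $s$ exchanged.

### 4.4. Convergence rate

Part (a) of the next theorem is the ergodic estimate of [9, Theorem 4.7]. Part (b) is a nonergodic estimate, obtained from the monotonicity of the step lengths as in [11].

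**Theorem 4.5.** *Assume (1.3), or more generally (4.1). Let $\{u^k\}$ be generated by (1.2), and let $t\ge0$ be an integer.*

(a) *Put $u_t=\frac1{t+1}\sum_{k=0}^tu^{k+1}$. For any $u=(x,y)\in\mathcal X\times\mathcal Y$, $\xi\in\partial\theta_1(x)$, and $\eta\in\partial\theta_2(y)$, the vector $F(u)=(\xi-A^Ty,\ \eta+Ax)$ satisfies*

$$(u_t-u)^TF(u)\le\frac{\|u-u^0\|_D^2}{2(t+1)}.$$

(b) *For any $u^*\in\Omega^*$,*

$$\|u^t-u^{t+1}\|_D^2\le\frac{2\|u^0-u^*\|_D^2}{t+1}.$$

*Proof.* (a) Let $w=(x,\,y-\frac1sAx)$, $p=(\xi-A^Ty,\,0)$, and $q=(0,\,\eta+Ax)$. Since $\xi\in\partial f(x)$ and $\eta\in\partial g(y)$,

$$D(u-w)+p\in F_1(w),\qquad D(w-u)+q\in F_2(u).$$

Compare these inclusions with (4.2) for the steps $u^k\to w^k\to u^{k+1}$. With $e_0=u^k-u$, $e_1=w^k-w$, and $e_2=u^{k+1}-u$, monotonicity gives

$$e_1^Tp\le e_1^TD(e_0-e_1),\qquad e_2^Tq\le e_2^TD(e_1-e_2).$$

The vectors $e_1$ and $e_2$ have the same $x$-part, so $e_1^Tp=e_2^Tp$. Adding the two inequalities and using $p+q=F(u)$ and (2.2), we obtain

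$$(u^{k+1}-u)^TF(u)\le\frac12\big(\|u^k-u\|_D^2-\|u^{k+1}-u\|_D^2\big).$$

Averaging over $k=0,\dots,t$ proves (a).

(b) The numbers $\|u^k-u^{k+1}\|_D^2$ are nonincreasing by (4.3), and their sum is at most $2\|u^0-u^*\|_D^2$ by (4.4). ∎

The quantity in (b) controls the optimality residual of the last iterate, because (2.1) gives

$$\begin{pmatrix}r(x^t-x^{t+1})+A^T(y^t-y^{t+1})\\ s(y^t-y^{t+1})\end{pmatrix}\in\begin{pmatrix}\partial f(x^{t+1})-A^Ty^{t+1}\\ \partial g(y^{t+1})+Ax^{t+1}\end{pmatrix}.$$

The squared norm of this residual is therefore $O(1/t)$. We do not claim an $O(1/t)$ bound for the last iterate in the criterion of (a).

*Remark 4.6.* The contraction inequality of [9, Theorem 4.4] and the larger step size range of [3] were not needed above. Both can be recovered by adding one cross-term estimate of the kind used in [9].

Let $\theta_1$ be strongly convex on $\mathcal X$ with modulus $\tau$, let $s>0$ be arbitrary, and read $\partial\varphi$ as $\partial f-\frac1sA^TA$. The inclusions (4.2) still hold. In the proof of Theorem 4.2, let $d$ be the $x$-part of $e_1$ and write $e_0-e_2=(a,b)$, so that

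$$e_0-e_1=\big(a,\ \tfrac1sAd\big),\qquad e_1-e_2=\big(0,\ b-\tfrac1sAd\big).$$

Strong monotonicity of $\partial f$ gives $e_1^TD(e_0-e_1)\ge\tau\|d\|^2-\frac1s\|Ad\|^2$. Using (2.2) for the first step and Lemma 2.1 for the second, we find

$$\|e_0\|_D^2-\|e_2\|_D^2\ \ge\ r\|a\|^2+s\|b\|^2-2b^TAd+2\tau\|d\|^2\ \ge\ r\|a\|^2+\Big(s-\frac{\rho(A^TA)}{2\tau}\Big)\|b\|^2.$$

For $u=u^k$ and $\tilde u\in\Omega^*$, this implies [9, Theorem 4.4], whose last coefficient is $s-\rho(A^TA)/\tau$. It can also replace (4.3) in the proof of Theorem 4.3, which then gives convergence for all $s>\rho(A^TA)/(2\tau)$.

## 5. Conclusions

When $\theta_1-\frac1{2s}\|A\cdot\|^2$ is convex on $\mathcal X$, a PDHG iteration is a step of the proximal method of multipliers followed by a proximal step in the dual variable. The assumptions of He, You, and Yuan guarantee this convexity. Their convergence theorem, their ergodic rate, and a nonergodic residual bound then follow from the monotonicity of the two maps $F_1$ and $F_2$.
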